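\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Clip}{\mathrm{Clip}}

\title{Near-Optimal Prediction-Augmented Mechanisms for\\ Weighted Facility Location in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weighted facility location, a strategyproof mechanism places one facility for agents of unequal importance, helped by an unreliable prediction of the optimal location. Let $\rho=W_{\max}/W_{\min}$ be the ratio of the extreme weights. Shi and Xue showed that, in the Euclidean plane, a mechanism that never reads the weights can be $\sqrt{1+\rho^2s^2}$-consistent and $\sqrt{1+\rho^2/s^2}$-robust, where $s\in(0,1]$ is a trade-off parameter.

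We determine the best trade-off for hidden weights up to an additive $1$, in every dimension and under every $\ell_q$ norm. Every $\alpha$-consistent and $\beta$-robust strategyproof mechanism, randomized or not, satisfies $\sqrt{\alpha\beta}+\sqrt{(\alpha-1)(\beta-1)}\ge\rho$. For every such pair with $\alpha\le\beta$, we give a universally strategyproof randomized mechanism that is $(\alpha+1)$-consistent and $(\beta+1)$-robust. On the line and under $\ell_1$, we attain $(\alpha,\beta)$ exactly. This halves the leading terms of both earlier bounds, which no deterministic mechanism can do. In the plane we also improve both bounds strictly for every $s$ and every $\rho\ge1$, and the improvement extends to public weights.

\vspace{1em}
\noindent\textbf{Keywords: }Weighted Facility Location, Mechanisms with Predictions, Randomization, Consistency and Robustness, Lower Bound.
\end{abstract}

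\section{Introduction}

In the Facility Location Problem (FLP), $n$ agents have preferred locations in a metric space, and a planner opens one facility to serve them all. We study the utilitarian objective, the average distance to the facility. Since the locations are private, the planner needs a \emph{strategyproof} mechanism, under which a false report never pays \cite{PT}. On the line the median is strategyproof and optimal. In the plane the coordinate median (CM) is a $\sqrt2$-approximation \cite{Meir,GH}.

When the agents differ in importance, the distance of agent $i$ is counted with a weight $w_i>0$ \cite{ZL}. Weights can be as hard to verify as locations, so we describe the planner's knowledge by a number $\rho\ge1$: she holds estimates $v_i$ with $v_i\le w_i\le\rho v_i$. The main case is that of \emph{hidden weights}, where $v_i=W_{\min}$ for all $i$ and $\rho=W_{\max}/W_{\min}$. The case of \emph{public weights} is $v_i=w_i$ and $\rho=1$.

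A prediction-augmented mechanism also receives a guess $\hat o$ of an optimal location $o$. Write $C$ for the weighted social cost and $f$ for the output. The mechanism is \emph{$\alpha$-consistent} and \emph{$\beta$-robust} if, on all instances,
\[
\E\,C(f)\le\alpha\, C(o)\ \text{ when $\hat o$ is optimal},\qquad \E\,C(f)\le\beta\, C(o)\ \text{ for every }\hat o .
\]
We may assume $1\le\alpha\le\beta$. For a confidence $c\in[0,1)$, we write $s=\frac{1-c}{1+c}$ throughout. The main theorem of Shi and Xue \cite{SX} states that, in the Euclidean plane, the deterministic Coordinate Median with Prediction (CMP) mechanism of Agrawal et al.\ \cite{ABGOT} has
\begin{equation}\label{eq:old}
\text{consistency }\sqrt{1+(\rho s)^2}\qquad\text{and robustness }\sqrt{1+(\rho/s)^2},
\end{equation}
where $\rho=W_{\max}/W_{\min}$. Their model calls the weights public, but their mechanism never reads them, so \eqref{eq:old} is a guarantee for hidden weights. We ask how far it can be improved.

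\subsection{Our Contributions}

The answer is governed by the function
\[
\Phi(\alpha,\beta)=\sqrt{\alpha\beta}+\sqrt{(\alpha-1)(\beta-1)}.
\]
Our mechanisms know the weights only through the estimates. They are \emph{universally strategyproof}, that is, strategyproof for every outcome of their random choices.

\begin{theorem}\label{thm:main}
Let $1\le\alpha\le\beta$ and $\Phi(\alpha,\beta)\ge\rho$. Each of the following is achieved by a universally strategyproof mechanism:
\begin{enumerate}
\item[(a)] consistency $\alpha+1$ and robustness $\beta+1$ in $(\R^d,\ell_q)$, for all $d\ge1$ and $1\le q\le\infty$;
\item[(b)] consistency $\alpha$ and robustness $\beta$ in $(\R^d,\ell_1)$, and in particular on the line;
\item[(c)] consistency $4\alpha/\pi$ and robustness $4\beta/\pi$ in the Euclidean plane.
\end{enumerate}
Moreover, for every $c\in[0,1)$, one such mechanism that does not depend on $\rho$ is $\left(2+\frac{\rho s}{2}\right)$-consistent and $\left(2+\frac{\rho}{2s}\right)$-robust in every $(\R^d,\ell_q)$.
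\end{theorem}

Thus both leading terms of \eqref{eq:old} are halved at once, with no dependence on the dimension. For $\rho=100$ and $c=1/3$, the pair of guarantees drops from about $(50,200)$ to $(27,102)$. The additive constants matter when $\rho s$ is small. The next theorem improves \eqref{eq:old} on the whole parameter range.

\begin{theorem}\label{thm:plane}
For every $\rho\ge1$ and $c\in[0,1)$, there is a universally strategyproof mechanism in the Euclidean plane that is $\sqrt{1+(0.9\rho s)^2}$-consistent and $\sqrt{1+(0.9\rho/s)^2}$-robust.
\end{theorem}

With public weights, Theorem~\ref{thm:plane} applies with $\rho=1$, however large $W_{\max}/W_{\min}$ is. In that case even a deterministic mechanism removes the weight ratio from \eqref{eq:old} (Corollary~\ref{cor:det}), although this is only a routine extension of \cite{ABGOT}. With hidden weights the ratio cannot be removed.

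\begin{theorem}\label{thm:lower}
Suppose that the weights are hidden. In any $(\R^d,\ell_q)$, let a mechanism be strategyproof in expectation, $\alpha$-consistent and $\beta$-robust for all $n$. It may ask the agents for their weights and need not be anonymous. Then $\Phi(\alpha,\beta)\ge\rho$. If it is deterministic, then $\alpha\beta\ge\rho^2$.
\end{theorem}

Hence $\Phi(\alpha,\beta)=\rho$ is the exact frontier on the line and under $\ell_1$. Its symmetric point is $\alpha=\beta=(\rho+1)/2$. For the other norms, Theorem~\ref{thm:main}(a) is within an additive $1$ of optimal; we do not close this remaining gap. The deterministic bound shows that randomization is necessary to reduce both leading terms of \eqref{eq:old}.

\subsection{Related Work}

\subsubsection{Strategic Facility Location.}
Zhang and Li \cite{ZL} study weighted agents on the line without predictions, where the best deterministic ratio is $W_{\max}/W_{\min}$. The deterministic part of Theorem~\ref{thm:lower} extends this bound to predictions. For unweighted agents, Gravin and Jia \cite{GJ} prove dimension-free bounds for CM under every $\ell_q$ norm, and Jia \cite{Jia} proves that CM is optimal among deterministic anonymous mechanisms in Euclidean spaces. Barak \cite{Barak} shows that randomly rotating the axes improves the planar ratio to $4/\pi$; see also \cite{CLW}. We use his averaging argument in Theorems~\ref{thm:main}(c) and~\ref{thm:plane}.

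Describing a median rule by votes over half-spaces is classical \cite{BGS}. Lotteries over quantiles are used by Feldman, Fiat and Golomb \cite{FFG} for voting on a line, and random majority thresholds are used by Gasparin and Ramdas \cite{GR} to merge confidence sets.

\subsubsection{Prediction-Augmented Algorithms.}
The consistency and robustness framework is due to Lykouris and Vassilvitskii \cite{LV}. Agrawal et al.\ \cite{ABGOT} introduce CMP, prove \eqref{eq:old} for unweighted agents, and show that it is optimal among deterministic anonymous mechanisms. Gravin and Jia \cite{GJ} analyze unweighted CMP in higher Euclidean dimensions. For unweighted agents in the plane, Barak \cite{Barak} shows that randomly rotated CMP has consistency $\min\{\sqrt{1+s^2},\frac4\pi\}$ and robustness $\min\{\sqrt{1+s^{-2}},\frac{4}{\pi s}\}$. Theorem~\ref{thm:plane} with $\rho=1$ strictly improves both of these bounds for all $c\ge0.07$.

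The closest work is that of Shi and Xue \cite{SX}. Like the papers above, it keeps the confidence fixed. Our gain comes from making the confidence random and sometimes replacing the prediction by a random agent. The main technical step is Lemma~\ref{lem:lq}, which shows that this gain survives in every dimension.

\section{Preliminaries}

\paragraph{FLP With Weights.}
Agent $i\in[n]$ is located at $p_i\in\R^d$, and $\|\cdot\|$ is the $\ell_q$ norm. Normalize the estimates and the weights to probability distributions on $[n]$:
\[
\mu_i=\frac{v_i}{\sum_k v_k},\qquad \nu_i=\frac{w_i}{\sum_k w_k}.
\]
The social cost is $C(y)=\sum_i\nu_i\|y-p_i\|$; the normalization does not affect any ratio. Since $v_i\le w_i\le\rho v_i$, every $S\subseteq[n]$ satisfies
\begin{equation}\label{eq:psi}
\nu(S)\ge\psi(\mu(S)),\qquad\text{where }\ \psi(x)=\frac{x}{x+\rho(1-x)} .
\end{equation}
The function $\psi$ is increasing on $[0,1]$. A \emph{half-space} always means a set $H=\{y:\varepsilon y_j\ge\zeta\}$ with $j\in[d]$, $\varepsilon\in\{\pm1\}$ and $\zeta\in\R$. We write $S_H=\{i:p_i\in H\}$.

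\paragraph{Strategic FLP With Predictions.}
A mechanism knows the estimates, $\rho$ and $\hat o$. It receives from each agent $i$ a location and a weight in $[v_i,\rho v_i]$, and returns a random point $f$. It is \emph{strategyproof in expectation} if no agent $i$ can lower $w_i\E\|f-p_i\|$ by misreporting her location, her weight, or both. Our mechanisms ignore the reported weights.

\section{Prediction Augmented Mechanism and Analysis of the Bounds}

We first define the mechanism and bound its consistency and robustness in terms of the distribution of a random threshold. We then choose this distribution and show that no mechanism does substantially better.

\subsection{Extending CMP to Random Confidence}

\paragraph{CMP as a Projection.}
For a \emph{level} $u\in[0,1/2]$ and a coordinate $j$, let
\[
L_j=\inf\{\zeta:\mu(\{i:p_{ij}\le\zeta\})\ge u\},\qquad
R_j=\sup\{\zeta:\mu(\{i:p_{ij}\ge\zeta\})\ge u\}.
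\]
Then $L_j\le R_j$, and for $u=0$ the interval between them is all of $\R$. For an \emph{anchor} $a\in\R^d$, let $\Clip(a,u)$ be the point whose $j$th coordinate is the median of $L_j,a_j,R_j$. CMP takes the coordinate median after adding $cn$ copies of $\hat o$. With equal estimates, this is $\Clip(\hat o,\frac{1-c}2)$ up to rounding and tie-breaking.

\begin{lemma}\label{lem:clip}
For every half-space $H$,
\begin{equation}\label{eq:vote}
\Clip(a,u)\in H\iff\bigl(a\in H\text{ and }\mu(S_H)\ge u\bigr)\ \text{ or }\ \mu(S_H)>1-u .
\end{equation}
For fixed $u$ and $k$, the rules $\Clip(\hat o,u)$ and $\Clip(p_k,u)$ are strategyproof.
\end{lemma}

\begin{proof}
By symmetry let $H=\{y:y_j\ge\zeta\}$. The output lies in $H$ exactly when $\min\{a_j,R_j\}\ge\zeta$ or $L_j\ge\zeta$. Now $R_j\ge\zeta$ is equivalent to $\mu(S_H)\ge u$, and $L_j\ge\zeta$ is equivalent to $1-\mu(S_H)<u$. This proves \eqref{eq:vote}.

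For both rules, the right side of \eqref{eq:vote} is a monotone condition on $S_H$. Let $f$ be the output when agent $i$ is truthful, and suppose $p_{ij}<f_j$. She lies outside $H=\{y:y_j\ge f_j\}$, so her misreport can only enlarge $S_H$, and the output stays in $H$. The case $p_{ij}>f_j$ is symmetric. So she cannot bring the output closer in any coordinate.
\end{proof}

\paragraph{Random Confidence and Random Anchor.}
Algorithm~\ref{alg} draws a threshold $T$, the share of agents needed to overrule the prediction. A threshold below $1/2$ cannot be used directly, because two disjoint half-spaces could both reach it. The algorithm therefore simulates the part of the distribution that is symmetric about $1/2$ by using a random agent as the anchor.

\begin{algorithm}[ht]
\caption{CMP with Random Confidence (RCMP)}\label{alg}
\KwIn{Locations $p_1,\dots,p_n$; prediction $\hat o$; parameters $0\le t_0\le t_1\le1$ with $t_0+t_1\ge1$}
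\KwOut{Facility location $f\in\R^d$}
Draw $T$ uniformly from $[t_0,t_1]$ (so $T=t_0$ if $t_0=t_1$)\;
Independently draw an agent $k\sim\mu$\;
\eIf{$T\ge1-t_0$}{$a\gets\hat o$ and $u\gets1-T$ \quad(prediction branch)\;}{$a\gets p_k$ and $u\gets t_0/(1+t_0-T)$ \quad(agent branch)\;}
\Return{$f\gets\Clip(a,u)$}
\end{algorithm}

In the prediction branch $T\ge\max\{t_0,1-t_0\}$, so $u\le1/2$. In the agent branch $1+t_0-T>2t_0$, so $u<1/2$. The random choices do not depend on the reports, so RCMP is universally strategyproof by Lemma~\ref{lem:clip}. In the Euclidean plane, the \emph{rotated} version of a mechanism runs it in an independent, uniformly rotated coordinate frame. This preserves universal strategyproofness.

\subsection{Consistency Analysis}

The analysis uses only the following property of the output.

\begin{definition}[Controlled output]
Let $F:[0,1]\to[0,1]$. A random point $f$ is \emph{$F$-controlled at} $z\in\R^d$ if there are a random agent $k\sim\mu$ and a random pair $0\le\Theta_1\le\Theta_0\le1$, independent of $k$, such that the events
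\[
\Win(S)=\{\mu(S)\ge\Theta_{\one[k\in S]}\},\qquad S\subseteq[n],
\]
have two properties:
\begin{enumerate}
\item $\Pr[\Win(S)]=F(\mu(S))$ for every $S$;
\item for every half-space $H\not\ni z$, the event $f\in H$ implies $\Win(S_H)$.
\end{enumerate}
\end{definition}

Note that $\Win(S)\subseteq\Win(S')$ when $S\subseteq S'$. We write $F_X$ for the distribution function of a random variable $X$.

\begin{lemma}\label{lem:cons}
The output of RCMP is $F_T$-controlled at $\hat o$.
\end{lemma}

\begin{proof}
Put $\Theta_1=\Theta_0=T$ in the prediction branch, and $(\Theta_1,\Theta_0)=(u,1-u)$ in the agent branch. The second property follows from \eqref{eq:vote}. For the first, let $x=\mu(S)$. In the prediction branch, $\Win(S)$ is the event $T\le x$.

Now condition on the agent branch, which can occur only if $t_0<1/2$. Then $T$ is uniform on $[t_0,1-t_0)$. Its conditional distribution function $J$ satisfies $J(x)+J(1-x)=1$. For $0<y\le1/2$, we have $u\le y$ exactly when $T\le t_0+(1-t_0/y)$, so
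\[
\Pr[u<y]=\Pr[u\le y]=\frac{\max\{0,1-t_0/y\}}{1-2t_0}=\frac{J(y)}{y}.
\]
The conditional probability of $\Win(S)$ is $x\Pr[u\le x]+(1-x)\Pr[u\ge1-x]$. For $x\le1/2$ this is $J(x)$. For $x>1/2$ it is $1-(1-x)\Pr[u<1-x]=1-J(1-x)=J(x)$. So in each branch, $\Win(S)$ has the same probability as $T\le x$.
\end{proof}

We turn control into a cost bound under either of two conditions on $F$. Here $\gamma\ge1$, and each inequality is required for all $x\in[0,1]$:
\[
(\mathrm{I}_\gamma)\quad F(x)\le\bigl(\gamma-1+2F(x)\bigr)\psi(x),
\qquad\qquad
(\mathrm{II}_\gamma)\quad F(x)\le\gamma\,\psi(x).
\]
In the next two proofs we translate $z$ to the origin. For $q<\infty$, the integral $\int\cdot\,dH$ runs over the half-spaces $\{y:\varepsilon y_j\ge\zeta\}$ with $\zeta>0$. It sums over $j$ and $\varepsilon$ and uses the measure $q\zeta^{q-1}d\zeta$. Thus
\begin{equation}\label{eq:layer}
\|y\|^q=\int\one[y\in H]\,dH .
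\end{equation}

\begin{lemma}\label{lem:l1}
Suppose that the output $f$ of a mechanism is $F$-controlled at $z$, and $F$ satisfies $(\mathrm{I}_\gamma)$. Then $\E\,C(f)\le\gamma\,C(z)$ under $\ell_1$. If the hypothesis holds in every frame of the Euclidean plane, then the rotated mechanism has $\E\,C(f)\le\frac4\pi\gamma\,C(z)$ under $\ell_2$.
\end{lemma}

\begin{proof}
For $q=1$ we have $\|y-y'\|=\int|\one[y\in H]-\one[y'\in H]|\,dH$. Hence $C(z)=\int\nu(S_H)\,dH$ and
\[
\E\,C(f)-C(z)=\int\Pr[f\in H]\,\bigl(1-2\nu(S_H)\bigr)\,dH .
\]
The integrand is at most $(\gamma-1)\nu(S_H)$. This is clear if $\nu(S_H)\ge1/2$. Otherwise, with $x=\mu(S_H)$, inequality \eqref{eq:psi} and $(\mathrm{I}_\gamma)$ bound it by
\[
F(x)(1-2\psi(x))\le(\gamma-1)\psi(x)\le(\gamma-1)\nu(S_H).
\]
For the second claim we argue as in \cite{Barak}. In each frame, the $\ell_2$ cost of $f$ is at most its $\ell_1$ cost, whose expectation is at most $\gamma$ times the $\ell_1$ cost of $z$. The mean of $|\cos\theta|+|\sin\theta|$ is $4/\pi$, so the $\ell_1$ cost of $z$ averages to $4/\pi$ times its $\ell_2$ cost.
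\end{proof}

For other norms, comparison with $\ell_1$ would lose a factor that grows with $d$. The next lemma avoids this loss. Its special case $\Theta_0=\Theta_1$ is closely related to the rearrangement inequality of Lorentz \cite{Lorentz}.

\begin{lemma}\label{lem:lq}
Let $f$ be $F$-controlled at $z$, where $F$ satisfies $(\mathrm{II}_\gamma)$. Then, under every $\ell_q$ norm,
\[
\E\|f-z\|\le\gamma\,C(z)\qquad\text{and}\qquad\E\,C(f)\le(\gamma+1)\,C(z).
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, since $C(f)\le C(z)+\|f-z\|$. We take $z=0$ and $q<\infty$; the case $q=\infty$ follows by taking a limit.

\emph{Step 1: worst-case weights.} Let $w_i'=v_i$ if $\|p_i\|>C(0)$, and $w_i'=\rho v_i$ otherwise. Then
\[
\sum_iw_i'\bigl(\|p_i\|-C(0)\bigr)\le\sum_iw_i\bigl(\|p_i\|-C(0)\bigr)=0 .
\]
So replacing $w$ by $w'$ does not increase $C(0)$. It also leaves the hypotheses unchanged. We may therefore assume that $\nu_i/\mu_i$ is a nonincreasing function of $\|p_i\|$. By $(\mathrm{II}_\gamma)$ and \eqref{eq:psi},
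\begin{equation}\label{eq:win}
\Pr[\Win(S)]\le\gamma\,\nu(S)\qquad\text{for all }S.
\end{equation}

\emph{Step 2: one event accounts for all distant agents.} Fix $M>0$ and let $D=\{i:\|p_i\|^q>M\}$. We construct an event $\mathcal E$ with
\begin{equation}\label{eq:event}
\Pr[\mathcal E]\le\gamma\,\nu(D),\qquad
\Pr[\Win(S)\setminus\mathcal E]\le\gamma\,\nu(S\setminus D)\quad\text{for all }S\supseteq D .
\end{equation}
If $D=\emptyset$, take the empty event and use \eqref{eq:win}. If $\gamma\nu(D)\ge1$, take the sure event. Otherwise let $Z=\Theta_{\one[k\in D]}$, and let $\tau$ be a $\gamma\nu(D)$-quantile of $Z$. Using an independent coin to break ties, choose $\mathcal E$ with
\[
\{Z<\tau\}\subseteq\mathcal E\subseteq\{Z\le\tau\},\qquad\Pr[\mathcal E]=\gamma\,\nu(D).
\]
Let $S\supseteq D$, so that $\Theta_{\one[k\in S]}\le Z$.

Case 1: $\mu(S)\ge\tau$. Then $\mathcal E\subseteq\Win(S)$, and \eqref{eq:win} gives $\Pr[\Win(S)\setminus\mathcal E]\le\gamma\nu(S)-\gamma\nu(D)$.

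Case 2: $\mu(S)<\tau$. On $\Win(S)\setminus\mathcal E$ we have $\Theta_{\one[k\in S]}<\tau\le Z$. This forces $k\in S\setminus D$ and $\Theta_1<\tau$. Also $\{k\in D,\ \Theta_1<\tau\}\subseteq\mathcal E$, so independence gives $\mu(D)\Pr[\Theta_1<\tau]\le\gamma\nu(D)$. Therefore
\[
\Pr[\Win(S)\setminus\mathcal E]\le\mu(S\setminus D)\Pr[\Theta_1<\tau]\le\gamma\,\mu(S\setminus D)\frac{\nu(D)}{\mu(D)}\le\gamma\,\nu(S\setminus D).
\]
The last step holds because, by Step 1, the agents in $D$ have the smallest ratios $\nu_i/\mu_i$. This proves \eqref{eq:event}.

\emph{Step 3: integration.} For $H\not\ni0$, the event $f\in H$ implies $\Win(S_H\cup D)$. By \eqref{eq:layer} and \eqref{eq:event},
\begin{align*}
\E\min\{\|f\|^q,M\}
&\le M\Pr[\mathcal E]+\int\Pr[\Win(S_H\cup D)\setminus\mathcal E]\,dH\\
&\le\gamma M\nu(D)+\gamma\int\nu(S_H\setminus D)\,dH
=\gamma\sum_i\nu_i\min\{\|p_i\|^q,M\}.
\end{align*}
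This holds for every $M>0$. If $q=1$, let $M\to\infty$. If $q>1$, integrate over $M$ using
\[
x^{1/q}=\frac{q-1}{q^2}\int_0^\infty\min\{x,M\}\,M^{1/q-2}\,dM\qquad(x\ge0).
\]
In both cases we obtain $\E\|f\|\le\gamma\sum_i\nu_i\|p_i\|$.
\end{proof}

For consistency close to $1$ we need a sharper planar estimate. It is the estimate behind \eqref{eq:old} and is essentially contained in \cite{ABGOT,SX}. We give a short proof by bounding the contribution of each agent separately, in the spirit of \cite{GJ}.

\begin{lemma}\label{lem:plane}
Let $K\ge0$, and let $f,z$ be points of the Euclidean plane. If $\nu(S_H)\ge1/(1+K)$ for every half-space $H$ that contains $f$ but not $z$, then $C(f)\le\sqrt{1+K^2}\,C(z)$.
\end{lemma}

\begin{proof}
We may assume $z=0$ and $f_1\ge f_2\ge0$. For $y\in\R^2$, let $g(y)=\|y-f\|-\sqrt{1+K^2}\,\|y\|$ and $\chi_j=\one[y_j\ge f_j]$. Always $g(y)\le\|f\|$. The inequality $\sqrt{1+K^2}\sqrt{a^2+b^2}\ge a+Kb$ gives further bounds.
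\begin{itemize}
\item If $\chi_1=1$, then $\|y\|^2\ge\|y-(f_1,0)\|^2+f_1^2$, so $g(y)\le f_2-Kf_1$. Likewise, if $\chi_2=1$, then $g(y)\le f_1-Kf_2$.
\item If $\chi_1=\chi_2=1$, then $\langle y-f,f\rangle\ge f_2\|y-f\|$. So $\|y\|^2$ is at least both $\|y-f\|^2+\|f\|^2$ and $(\|y-f\|+f_2)^2+f_1^2$. Hence $g(y)\le-K\|f\|$ and $g(y)\le-f_2-Kf_1$.
\end{itemize}
Let $\delta=0$ if $K\le1$, and $\delta=(f_1+f_2-\|f\|)/2$ if $K>1$. Put $m_j=f_j-\delta$, so that $0\le m_j\le f_j$. We claim that
\[
g(y)\le\sum_{j=1}^2m_j\bigl(1-(1+K)\chi_j\bigr).
\]
For $(\chi_1,\chi_2)=(0,0)$, the right side is $m_1+m_2\ge\|f\|$. For $(1,0)$, it is $f_2-Kf_1+(K-1)\delta\ge f_2-Kf_1$, and $(0,1)$ is analogous. For $(1,1)$, it is $-K(f_1+f_2)\ge-f_2-Kf_1$ when $K\le1$, and $-K\|f\|$ when $K>1$. This proves the claim.

Now average over the agents according to $\nu$. If $m_j>0$, then $f_j>0$, so $\chi_j$ has mean at least $1/(1+K)$. Hence $\sum_i\nu_ig(p_i)\le0$.
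\end{proof}

\subsection{Robustness Analysis}

When the prediction is wrong, a half-space that misses the optimum may contain $\hat o$. The only change is that $1-T$ takes the place of $T$.

\begin{lemma}\label{lem:rob}
For every prediction, the output of RCMP is $F_{1-T}$-controlled at every $z\in\R^d$.
\end{lemma}

\begin{proof}
In the prediction branch, put $\Theta_1=\Theta_0=1-T=u$. By \eqref{eq:vote}, $f\in H$ implies $\mu(S_H)\ge u$ for every $H$. In the agent branch, keep the thresholds of Lemma~\ref{lem:cons}, which are valid for every $H$. There $\Win(S)$ has conditional probability $J(\mu(S))$, and by symmetry $J$ is also the conditional distribution function of $1-T$.
\end{proof}

For a fixed level, we recover \eqref{eq:old} with arbitrary estimates.

\begin{corollary}\label{cor:det}
In the Euclidean plane, the deterministic mechanism $\Clip(\hat o,\frac{1-c}2)$ has the guarantees \eqref{eq:old}. With public weights it is $\sqrt{1+s^2}$-consistent and $\sqrt{1+s^{-2}}$-robust.
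\end{corollary}

\begin{proof}
Let $u=(1-c)/2$ and $f\in H$. By \eqref{eq:psi} and \eqref{eq:vote}, $\nu(S_H)\ge\psi(u)=1/(1+\rho/s)$. If $\hat o\notin H$, then $\nu(S_H)\ge\psi(1-u)=1/(1+\rho s)$. Apply Lemma~\ref{lem:plane} with $z=o$ and with $z=\hat o$.
\end{proof}

\subsection{Trade-off Between Consistency and Robustness}

A small example shows why randomization helps. Place two agents at distinct points, one of weight $1$ and one of weight $\rho$, without telling the planner which is which. Selecting a fixed agent can cost $\rho$ times the optimum, whereas a fair coin costs $(\rho+1)/2$ times the optimum. CMP faces the same risk on instances at its threshold, and spreading the threshold over an interval reduces it.

To choose the interval, define for $\lambda\in(0,1]$
\[
h_\gamma(\lambda)=\frac{\rho\lambda}{\rho\lambda+e_\gamma(\lambda)},\qquad
e_\gamma(\lambda)=\begin{cases}\gamma-1+\lambda&\text{for condition I},\\ \gamma-\lambda&\text{for condition II}.\end{cases}
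\]
In both cases $h_\gamma$ is positive, continuous, nondecreasing and concave, and it decreases as $\gamma$ grows. Solving for $x$ shows that each condition is equivalent to
\begin{equation}\label{eq:h}
x\ge h_\gamma(F(x))\qquad\text{whenever }F(x)>0 .
\end{equation}
The Cauchy--Schwarz inequality gives, for $0<\lambda<1$,
\begin{equation}\label{eq:cs}
\begin{split}
(\alpha-1+\lambda)(\beta-\lambda)
&=\bigl[\alpha\lambda+(\alpha-1)(1-\lambda)\bigr]\bigl[\beta(1-\lambda)+(\beta-1)\lambda\bigr]\\
&\ge\lambda(1-\lambda)\,\Phi(\alpha,\beta)^2 .
\end{split}
\end{equation}
If $\alpha,\beta>1$, equality holds at the $\lambda\in(0,1)$ with $\alpha(\beta-1)\lambda^2=(\alpha-1)\beta(1-\lambda)^2$.

\begin{lemma}\label{lem:interval}
Let $1\le\alpha\le\beta$ and $\Phi(\alpha,\beta)\ge\rho$, and fix one of the conditions I and II. There are valid parameters $t_0,t_1$ for RCMP such that $F_T$ satisfies the condition with $\gamma=\alpha$, and $F_{1-T}$ satisfies it with $\gamma=\beta$.
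\end{lemma}

\begin{proof}
For $0<\lambda<1$, the inequality $h_\alpha(\lambda)\le1-h_\beta(1-\lambda)$ is equivalent to
\[
\rho^2\lambda(1-\lambda)\le e_\alpha(\lambda)\,e_\beta(1-\lambda).
\]
This follows from \eqref{eq:cs}, applied at $\lambda$ for condition I and at $1-\lambda$ for condition II. So a concave function lies below a convex one, and an affine function $g$ separates them:
\[
0<h_\alpha(\lambda)\le g(\lambda)\le1-h_\beta(1-\lambda)<1\qquad(0<\lambda<1).
\]
When the two curves touch, $g$ is their common tangent. Both curves are nondecreasing, so a decreasing $g$ can be replaced by the constant $g(1/2)$. Put $t_0=g(0)$ and $t_1=g(1)$. Then $0\le t_0\le t_1\le1$.

If $F_T(x)=\lambda>0$, then $x\ge g(\lambda)\ge h_\alpha(\lambda)$. If $F_{1-T}(x)=\lambda>0$, then $x\ge1-g(1-\lambda)\ge h_\beta(\lambda)$. The value $\lambda=1$ is covered by continuity. So \eqref{eq:h} holds for both functions.

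It remains to ensure $t_0+t_1\ge1$. If this fails, then $F_{1-T}\le F_T$. Both functions then satisfy \eqref{eq:h} with $\gamma=\alpha$, and hence with $\gamma=\beta$. We use the interval $[1-t_1,1-t_0]$ instead, which exchanges them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Lemma~\ref{lem:cons} for consistency and Lemma~\ref{lem:rob} with $z=o$ for robustness. For (a), take the interval given by Lemma~\ref{lem:interval} for condition II and apply Lemma~\ref{lem:lq}. For (b) and (c), take the interval for condition I and apply Lemma~\ref{lem:l1}.

For the last claim, put $\xi=(1+c)/2$, $t_0=\xi^2$ and $t_1=1-(1-\xi)^2$. Then $t_0+t_1=2\xi\ge1$, $t_1-t_0=2\xi(1-\xi)$ and $s=(1-\xi)/\xi$. The identity
\[
(x-\xi^2)(1-x)=(1-\xi)^2x-(x-\xi)^2
\]
gives $F_T(x)(1-x)\le sx/2$. Hence $F_T(x)\,(x+\rho(1-x))\le(1+\rho s/2)\,x$, which is condition II with $\gamma=1+\rho s/2$. Exchanging $\xi$ and $1-\xi$ shows that $F_{1-T}$ satisfies it with $\gamma=1+\rho/(2s)$. Apply Lemma~\ref{lem:lq}.
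\end{proof}

The consistency proof never uses the optimality of $\hat o$. The mechanism in (a) therefore satisfies $\E\,C(f)\le\min\{(\alpha+1)C(\hat o),\,(\beta+1)C(o)\}$ for every prediction, so its guarantee degrades gradually with the quality of $\hat o$.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Put
\[
A=0.9\rho s,\qquad B=0.9\rho/s,\qquad\alpha=\tfrac\pi4\sqrt{1+A^2},\qquad\beta=\tfrac\pi4\sqrt{1+B^2}.
\]
Then $\alpha\le\beta$, and $\beta>1$ because $B\ge0.9$.

\emph{Case 1: $\beta<\rho$.} By Theorem~\ref{thm:main}(c), it suffices to show $\alpha\ge1$ and $\Phi(\alpha,\beta)\ge\rho$. Let $m=\sqrt{\alpha\beta}$, so that $m<\rho$. Since $0.4^2+(2/3)^2<\pi^2/16$, two applications of Cauchy--Schwarz give
\[
m\ge\tfrac\pi4\sqrt{1+AB}=\tfrac\pi4\sqrt{1+(0.9\rho)^2}\ge0.4+0.6\rho\ge\sqrt\rho .
\]
Hence $\alpha=m^2/\beta>1$, and
\[
0\le\rho^2-m\le(\rho-1)(\rho+0.4)\le(\rho-1)\sqrt{\rho(\rho+1)} .
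\]
From $(\rho-\alpha)(\rho-\beta)\ge0$ we get $\rho(\alpha+\beta)\le\rho^2+m^2$. Therefore
\begin{align*}
\rho\bigl[(\alpha-1)(\beta-1)-(\rho-m)^2\bigr]
&\ge\rho-\rho^2-m^2-\rho^3+2\rho^2m\\
&=\rho(\rho+1)(\rho-1)^2-(\rho^2-m)^2\ \ge\ 0 .
\end{align*}
This gives $\Phi(\alpha,\beta)\ge\rho$.

\emph{Case 2: $\beta\ge\rho$.} Let $V$ be uniform on $(0,1]$, and let $u=h_\beta(V)$ with the function $h_\beta$ of condition I. Then $u\le\rho/(\rho+\beta)\le1/2$. We use the rotated version of $\Clip(\hat o,u)$, which is universally strategyproof by Lemma~\ref{lem:clip}.

In each frame, the choice $\Theta_0=\Theta_1=u$ shows that the output is $F_u$-controlled at every point. By construction $F_u$ satisfies \eqref{eq:h} with $\gamma=\beta$. Lemma~\ref{lem:l1} gives robustness $4\beta/\pi=\sqrt{1+B^2}$.

For consistency, fix $V$ and the frame. A half-space that contains $f$ but not $\hat o$ has $\nu(S_H)\ge\psi(1-u)=1/(1+K)$, where
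\[
K=\frac{\rho u}{1-u}=\frac{\rho^2V}{\beta-1+V}.
\]
By Lemma~\ref{lem:plane} and Jensen's inequality, the consistency is at most $\sqrt{1+\rho^4Q}$, where $Q=\E[V^2/(\beta-1+V)^2]$. Put $y=1/(2\beta-1)\in(0,1)$. Direct integration gives the equality in
\[
Q=\frac2{1+y}-\frac{1-y}{y}\ln\frac{1+y}{1-y}\le\frac{4y^2}{(1+y)(3-y^2)} .
\]
The inequality uses $\ln\frac{1+y}{1-y}=2\sum_{j\ge0}\frac{y^{2j+1}}{2j+1}\ge2\sum_{j\ge0}\frac{y^{2j+1}}{3^j}=\frac{6y}{3-y^2}$. Since $B^2=\frac{16}{\pi^2}\beta^2-1$, $\frac{16}{\pi^2}<\frac{13}8$ and $\beta=\frac{1+y}{2y}$, we obtain
\[
B^2Q\le\frac{13(1+y)^2-32y^2}{8(1+y)(3-y^2)}\le\frac{13}{20}.
\]
The last step rearranges to $13(1-y)^2(2y-1)\le4y^2$. This is clear for $y\le1/2$. For $y>1/2$, the left side is at most $13/27$ by the AM--GM inequality, and the right side exceeds $1$. Finally $13/20<0.9^4$, so $\rho^4Q\le(0.9\rho)^4/B^2=A^2$.
\end{proof}

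\subsection{Impossibility of a Better Trade-off}

The lower bound uses two groups of agents, with the true weights deciding which group should receive the facility.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Scale the weights to lie in $[1,\rho]$. An agent's ranking of lotteries does not depend on her weight. Strategyproofness, applied in both directions, therefore shows that her expected distance does not depend on her reported weight. Changing one agent at a time, we obtain:
\begin{center}
$(*)$\quad if agents located at a common point $y$ change their weights, $\E\|f-y\|$ is unchanged.
\end{center}
Fix a unit vector $e$ and a rational $\theta>0$. The \emph{base instance} has a group $N_0$ at $0$ and a group $N_1$ at $e$, with $|N_1|=\theta|N_0|$. All weights are $1$, and the prediction is $\hat o=0$ throughout.

\emph{Randomized mechanisms.} Let $1/\rho<\theta<\rho$. Put $\lambda_0=\E\|f\|$ and $\lambda_1=\E\|f-e\|$ in the base instance, so that $\lambda_0+\lambda_1\ge1$.

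\emph{Instance A:} raise the weights in $N_0$ to $\rho$. The origin is optimal, so the prediction is correct. By $(*)$ we still have $\E\|f\|=\lambda_0$, and hence $\E\|f-e\|\ge1-\lambda_0$. Thus $\alpha\ge\lambda_0\rho/\theta+1-\lambda_0$.

\emph{Instance B:} instead raise the weights in $N_1$ to $\rho$. Now $e$ is optimal, $\E\|f-e\|=\lambda_1$ and $\E\|f\|\ge1-\lambda_1$. Thus $\beta\ge\lambda_1\rho\theta+1-\lambda_1$.

Together these give
\begin{equation}\label{eq:lb}
\frac{\alpha-1}{\rho/\theta-1}+\frac{\beta-1}{\rho\theta-1}\ge1 ,
\end{equation}
which extends by continuity to all real $\theta\in(1/\rho,\rho)$.

Suppose that $\Phi(\alpha,\beta)<\rho$. Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\Phi(\alpha',\beta')=\rho$, and let $\lambda\in(0,1)$ give equality in \eqref{eq:cs} for this pair. Set
\[
\theta=\frac{\rho\lambda}{\alpha'-1+\lambda}=\frac{\beta'-\lambda}{\rho(1-\lambda)} .
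\]
Then $\rho/\theta-1=(\alpha'-1)/\lambda>0$ and $\rho\theta-1=(\beta'-1)/(1-\lambda)>0$, so \eqref{eq:lb} applies. Its left side equals $\lambda\frac{\alpha-1}{\alpha'-1}+(1-\lambda)\frac{\beta-1}{\beta'-1}<1$, a contradiction.

\emph{Deterministic mechanisms.} Suppose that $\alpha\beta<\rho^2$, and choose a rational $\theta$ with $\beta/\rho<\theta<\rho/\alpha$. Let $y$ be the output on the base instance. If $y=0$, then $\lambda_1=1$, and Instance B gives $\beta\ge\rho\theta$, a contradiction.

If $y\ne0$, move the agents of $N_1$ to $y$ one at a time. The output stays at $y$, since otherwise the agent who just moved would gain by reporting $e$. Now raise the weights in $N_0$ to $\rho$. The origin is optimal because $\theta<\rho$, and by $(*)$ the output is still at distance $\|y\|$ from it. Hence $\alpha\ge\rho/\theta$, again a contradiction.
\end{proof}

\begin{thebibliography}{99}
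\bibitem{ABGOT} P.~Agrawal, E.~Balkanski, V.~Gkatzelis, T.~Ou, and X.~Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In \emph{EC}, 2022. arXiv:2204.01120.
\bibitem{Barak} Z.~Barak. Facility location mechanism design: Breaking the deterministic barrier. In \emph{EC}, 2026. arXiv:2605.24750.
\bibitem{BGS} S.~Barber\`a, F.~Gul, and E.~Stacchetti. Generalized median voter schemes and committees. \emph{Journal of Economic Theory}, 61, 1993.
\bibitem{CLW} H.~Chan, J.~Lin, and C.~Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.
\bibitem{FFG} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{EC}, 2016. arXiv:1512.05868.
\bibitem{GR} M.~Gasparin and A.~Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.
\bibitem{GH} S.~Goel and W.~Hann-Caruthers. Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions. \emph{Social Choice and Welfare}, 61, 2023.
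\bibitem{GJ} N.~Gravin and J.~Jia. Approximation guarantees of median mechanism in $\R^d$. In \emph{STOC}, 2025. arXiv:2502.08578.
\bibitem{Jia} J.~Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.
\bibitem{Lorentz} G.~G. Lorentz. An inequality for rearrangements. \emph{American Mathematical Monthly}, 60, 1953.
\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.
\bibitem{Meir} R.~Meir. Strategyproof facility location for three agents on a circle. In \emph{SAGT}, 2019.
\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.
\bibitem{SX} Y.~Shi and Z.~Xue. Prediction-augmented mechanism design for weighted facility location. In \emph{TAMC}, 2025. arXiv:2507.06509.
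\bibitem{ZL} Q.~Zhang and M.~Li. Strategyproof mechanism design for facility location games with weighted agents on a line. \emph{Journal of Combinatorial Optimization}, 28, 2014.
\end{thebibliography}

\end{document}
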